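# When Local Sharpness-Aware Training Breaks Consensus: A Sharp Gossip Threshold for Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2023) proposed two remedies for inconsistent client models in decentralized federated learning (DFL): local sharpness-aware minimization (SAM) and multiple gossip steps (MGS). We determine how much gossip consistency requires when the model has a rotational symmetry, as factorized models do. One gradient step never pushes a model along its symmetry orbit. SAM and repeated local steps do, by a data-dependent amount that we call the *torque*.

Consider $m$ clients with independent, identically distributed datasets, learning rate $\eta$ and $Q$ gossip steps per round. For a general class of local optimizers with nonvanishing torque, started at the centralized solution, consistency persists **if and only if** $Q/\eta\gg m^{3/2}$ on the ring and $Q/\eta\gg m^{1/2}$ on the grid. Below the threshold the averaged model collapses to zero, although each client keeps a good model. On the ring, aligning the models after training still leaves a bias far above the sampling error. In an explicit matrix factorization problem, DFedSAM collapses at a learning rate at which DFedAvg stays consistent. Finally, a local correction with no extra communication reduces the budget needed for consistency to a polylogarithm.

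## 1. Introduction

In DFL each client trains on its own data and then averages its parameters with its neighbors. The model that is analyzed, and usually returned, is the network average $\bar x$. This model is useful when the local models stay close together. Shi et al. (2023) identified the failure of this *model consistency* as the reason DFL falls behind centralized federated learning. Their algorithm DFedSAM changes the local optimizer to SAM, and DFedSAM-MGS also repeats the gossip step $Q$ times.

**Motivation.** Existing analyses cannot compare these two remedies. They bound the inconsistency by $\mathcal O\big((\eta\lambda^Q/(1-\lambda^Q))^2\big)$, where $1-\lambda$ is the spectral gap, whichever optimizer is used. This asks for $Q/\eta\gg m^2$ on the ring and $Q/\eta\gg m$ on the grid. For strongly convex losses and IID data the bound is very pessimistic, because every client is pulled toward the same point. A model with a continuous symmetry feels no such pull along its orbit. We therefore ask: *how much gossip is necessary and sufficient for consistency, and which property of the local optimizer decides it?*

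We answer this for a circle symmetry on the ring and the grid, the two sparsest topologies studied by Shi et al. A client reuses its data, so its torque acts in the same direction in every round. The network then behaves like a lattice of oscillators with random frequencies, and distant clients end up with differently rotated copies of one solution.

**Contribution.**

- We derive an explicit law for the nonlinear DFL trajectory, allowing stochastic mini-batches and every $Q\ge1$. To leading order, the expected inconsistency depends on the optimizer only through the variance of its torque (Theorem 4.4).
- We obtain the thresholds $m^{3/2}$ and $m^{1/2}$, with complete collapse below them (Corollary 4.5). On the ring the damage is also visible in rotation-invariant predictions (Theorem 4.6).
- We compute the torque of local SAM and prove that SAM can turn a consistent run into a collapsed one (Proposition 3.1 and Corollary 5.2).
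- We show that cancelling the torque locally makes a polylogarithmic budget sufficient (Theorem 4.7).

## 2. Related Work

**Decentralized Federated Learning (DFL).** Spectral-gap guarantees are given by Lian et al. (2017), Koloskova et al. (2020) and Sun et al. (2022). Takezawa et al. (2026) replace the gap by the whole spectrum in the gradient-noise term, while their heterogeneity term still depends on the gap. Vogels et al. (2022) and Versini et al. (2026) give finer results for strongly convex losses, which have no orbit of solutions.

**Sharpness Aware Minimization (SAM).** SAM (Foret et al., 2021) was brought to federated learning by Qu et al. (2022). Later work, such as Fan et al. (2024), addresses the mismatch between local and global perturbations. The torque is a different effect: under exact averaging it merely rotates the common model.

**Parameter Symmetry.** Gradients are orthogonal to symmetry orbits, and discrete updates can break the associated conservation laws (Kunin et al., 2021). Aligning factors before averaging is used in distributed eigenspace estimation (Charisopoulos et al., 2021) and in server-based federated LoRA (Zhang et al., 2026). Our correction is a linearized form of that idea. What is new is the change in the gossip requirement that it achieves.

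The work closest to ours comes from physics. Phase reduction is classical (Kuramoto, 1984), and Strogatz and Mirollo (1988) proved obstructions to phase locking on lattices. Hong, Park and Choi (2005) used a linearized phase model and simulations to predict desynchronization in dimensions up to four. Our exponents agree with their linear theory. We show that local training creates the random frequencies. We then justify the linear description for the nonlinear, vector-valued iteration, in a regime where phase differences become unbounded.

## 3. Methodology

### 3.1 Problem Setting

The clients form the torus $\mathbb Z_n^D$ with $m=n^D$. The **ring** is $D=1$ and the **grid** is $D=2$. The gossip matrix $W$ has self-weight $1/2$ and weight $1/(4D)$ on each neighbor. Its eigenvalues are
$$\lambda_k=\tfrac12+\tfrac1{2D}\sum_{a=1}^D\cos(2\pi k_a/n)\in[0,1].$$

A model is a vector $x\in\mathbb C^d$, with $\langle x,y\rangle=\sum_k\overline{x_k}y_k$. Derivatives are taken over the reals, and $\mathbf i$ is the imaginary unit. Losses are invariant under $x\mapsto e^{\mathbf i\theta}x$. For example, identify $U\in\mathbb R^{d\times2}$ with $U_{\cdot1}+\mathbf iU_{\cdot2}$ and take any function of $UU^\top$.

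The datasets $\mathcal D_i$ are IID and fixed throughout training. In round $t$, local training maps $x$ to $x+\eta F_i^t(x)$, where $0<\eta\le1$. The map $F_i^t$ is a common function of $\mathcal D_i$ and of a seed that is IID over clients and rounds. The iteration is
$$x_i^{t+1}=\sum_jP_{ij}\big(x_j^t+\eta F_j^t(x_j^t)\big),\qquad P=W^Q. \tag{1}$$
Bars denote averages over clients. The inconsistency, the **gossip budget** and its critical value are
$$\mathcal I^t=\frac1m\sum_i\|x_i^t-\bar x^t\|^2,\qquad S=\frac Q\eta,\qquad S_*=n^{2-D/2}=\begin{cases}m^{3/2}&\text{ring},\\ m^{1/2}&\text{grid}.\end{cases}$$

### 3.2 The Torque of DFedSAM and Its Removal

DFedSAM-MGS starts a round at $y_0=x$ and takes $K$ steps
$$y_{k+1}=y_k-\eta\nabla f_i\big(y_k+\rho\nabla f_i(y_k)/\|\nabla f_i(y_k)\|\big),$$
possibly on mini-batches. The perturbation is zero at a zero gradient. Thus $F_i(x)=(y_K-x)/\eta$. The case $Q=1$ is DFedSAM, and $\rho=0$ gives DFedAvg.

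Let $\Omega(x,y)=\operatorname{Im}\langle x,y\rangle$. It measures the component of $y$ along the orbit through $x$.

**Proposition 3.1.** *Let $f_i$ be smooth and invariant, use full batches, and suppose $g=\nabla f_i(x)\ne0$. Then*
$$\Omega(x,F_i(x))=\Big(\frac{K\rho^2}{\|g\|^2}+\frac{(K^3-K)\eta^2}{6}\Big)\,\Omega\big(g,\nabla^2f_i(x)g\big)+\mathcal O\big((\rho+\eta)^3\big).$$

The contributions of SAM and of local steps have the same sign. Only the second vanishes as $\eta\to0$.

To remove both, fix a common vector $z$, such as the initialization. The **anchored** algorithm replaces $F_i^t(x)$ in (1) by
$$F_i^t(x)-\mathbf i\,\operatorname{Im}\Big(\frac{\langle z,F_i^t(x)\rangle}{\langle z,x\rangle}\Big)\,x. \tag{2}$$
This costs $\mathcal O(d)$ local operations per round.

## 4. Consistency Analysis

Let $F=\mathbb EF_i^t$, so that $x\mapsto x+\eta F(x)$ is centralized training with infinitely many clients. Fix a model $u$ with orbit $\mathcal U=\{e^{\mathbf i\theta}u\}$, and a constant $C_0$. All proofs are in the Appendix.

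**Assumption 4.1** (Symmetry and smoothness). Almost surely:

- $F_i^t(e^{\mathbf i\theta}x)=e^{\mathbf i\theta}F_i^t(x)$ for all $\theta$ and $x$;
- the $C^3$ norm of $F_i^t$ on the ball of radius $1/C_0$ about $u$ is at most $C_0$;
- local training maps the ball $\{\|x\|\le C_0\}$, which contains $u$, into itself.

**Assumption 4.2** (Stable centralized solution). We have $F(u)=0$. There is a complex-linear functional $\Lambda$ with $\Lambda u=1$ and $\|\Lambda\|\le C_0$ such that, with $\ell=\operatorname{Im}\Lambda$ and $N=\ker\ell$, the Jacobian $B$ of $F$ at $u$ has range in $N$ and
$$\|(I+\eta B)^k|_N\|\le C_0e^{-\eta k/C_0}\qquad(k\ge0).$$

Symmetry forces $B(\mathbf iu)=0$, so this is stability in all remaining directions. The assumption also requires $u\in N$: to first order, rescaling $u$ does not make the centralized iteration rotate. Section 5 verifies both assumptions in an example.

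**Definition 4.3** (Torque). Set $\tau_i^t=\ell(F_i^t(u))$ and $\tau_i=\mathbb E[\tau_i^t\mid\mathcal D_i]$. The $\tau_i$ are IID and centered. Set $\omega^2=\mathbb E\tau_i^2$.

All clients start in perfect consensus at the centralized solution, $x_i^0=u$. For a horizon $T\ge1/\eta$, put
$$L=\log(mT),\qquad H=\min\{\eta T,\ n^2/S\},\qquad M=S^{-D/4}H^{1-D/4}.$$
Note that $M=S_*/S$ once $T\ge n^2/Q$. Constants $c,C$ depend only on $d$ and $C_0$.

**Theorem 4.4** (Law of the trajectory). *Let Assumptions 4.1 and 4.2 hold. Suppose $mT\ge C$, $L^C\le S\le n^2$ and $M\le S^{1/200}$. Define $\Theta^t=\eta\sum_{k=1}^tP^k\tau$. With probability at least $1-(mT)^{-10}$, there are real numbers $c_t$ such that*
$$\max_{t\le T}\max_i\big\|x_i^t-e^{\mathbf i(c_t+\Theta_i^t)}u\big\|\le S^{-1/200}. \tag{3}$$
*Moreover,*
$$\mathbb E\|\bar x^T\|^2=\frac{\|u\|^2}m\sum_je^{-\omega^2\Phi(j)}+\mathcal O(S^{-1/200}), \tag{4}$$
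*where*
$$\Phi(j)=\frac{\eta^2}m\sum_{k\neq0}\Big(1-\cos\frac{2\pi k\cdot j}n\Big)\Big(\sum_{a=1}^T\lambda_k^{aQ}\Big)^2$$
*satisfies $cM^2|j|^2/n^2\le\Phi(j)\le CM^2$. Here $|j|$ is the torus distance to $0$.*

The next two results concern sequences of instances that satisfy the assumptions with the same $d$ and $C_0$. Fix any $\gamma\ge3$.

**Corollary 4.5** (Sharp threshold). *Let $S\to\infty$ with $S\le n^2$.*

*(a) If $S/S_*\to\infty$, then $\max_{t\le m^\gamma}\{\mathcal I^t+\operatorname{dist}(\bar x^t,\mathcal U)\}\to0$ in probability.*

*(b) If $S/S_*\to0$ and $\liminf\omega>0$, there are rounds $T\le n^2$ at which*
$$\mathbb E\|\bar x^T\|^2\to0,\qquad \mathbb E\operatorname{dist}(x_i^T,\mathcal U)^2\to0,\qquad \mathbb E\mathcal I^T-\|u\|^2\to0.$$
*If also $S\ge S_*^{299/300}$, this holds for every choice of $T\in[n^2,m^\gamma]$.*

*(c) If $S\asymp S_*$ and $\liminf\omega>0$, then $\liminf\mathbb E\mathcal I^{n^2}>0$.*

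*Hence, when $\liminf\omega>0$, the conclusion of (a) holds if and only if $Q/\eta\gg S_*$.*

One might hope to repair the collapse by aligning the final models or by averaging their predictions. On the ring, neither restores the sampling accuracy $m^{-1/2}$.

**Theorem 4.6** (Bias that survives alignment). *Let $D=1$, $\liminf\omega>0$ and $m^3\le T\le m^\gamma$. Suppose $m^{4/3+\delta}\le S\le m^{3/2-\delta}$ for a fixed $\delta>0$. For every rotation-invariant map $\Psi$ with bounded $C^2$ norm near $\mathcal U$,*
$$\frac1m\sum_i\Psi(x_i^T)-\Psi(u)=\frac mS\Big(Z\,\Psi'(u)\big[(B|_N)^{-1}u\big]+o_{\mathbb P}(1)\Big),$$
*where the random variable $Z\ge0$ is bounded away from $0$ and $\infty$ in probability.*

Examples are the predictor $UU^\top$ and the aligned model $x|\langle u,x\rangle|/\langle u,x\rangle$. The derivative of the latter annihilates only $\mathbb R\mathbf iu$. The aligned average therefore has error of exact order $m/S\ge m^{-1/2+\delta}$.

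**Theorem 4.7** (Anchoring). *Let Assumptions 4.1 and 4.2 hold, and let $|\langle z,u\rangle|\ge\|z\|/C_0>0$. Suppose $mT\ge C$ and $L^C\le S\le n^2$. With probability at least $1-(mT)^{-10}$, the anchored algorithm satisfies, for all $t\le T$,*
$$\max_i\|x_i^t-u\|\le L^CS^{-D/4},\qquad \|\bar x^t-u\|\le L^C\big(m^{-1/2}+S^{-D/2}\big).$$

**Remark 4.8.** Over polynomially many rounds, the budgets for consistency compare as follows.

| Budget $Q/\eta$ | Ring | Grid |
|---|---|---|
| Sufficient by the spectral-gap bound | $\gg m^2$ | $\gg m$ |
| Necessary and sufficient with nonvanishing torque | $\gg m^{3/2}$ | $\gg m^{1/2}$ |
| Sufficient with anchoring | $\operatorname{polylog}m$ | $\operatorname{polylog}m$ |

Anchoring also attains accuracy $\widetilde{\mathcal O}(m^{-1/2})$ throughout the range of Theorem 4.6.

## 5. Case Study: Matrix Factorization

Fix $K\ge1$ and a heterogeneity level $\beta\in(0,1]$, which may be arbitrarily small. Each client draws $v\in\{\pm1\}^2$ uniformly and trains $U\in\mathbb R^{3\times2}$ with full gradients of
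$$f_v(U)=\tfrac14\|UU^\top-\Sigma_v\|_F^2,\qquad \Sigma_v=\begin{pmatrix}9&0&\beta v_1\\0&4&\beta v_2\\\beta v_1&\beta v_2&1\end{pmatrix}.$$
The population loss $f=\mathbb Ef_v$ is rank-two principal component analysis.

**Proposition 5.1.** *There is $\rho_0=\rho_0(K,\beta)>0$ such that, for $0\le\rho\le\rho_0$ and $0<\eta\le\rho_0$, Assumptions 4.1 and 4.2 hold with a uniform $C_0$. The point $u$ lies within $\mathcal O(\rho+\eta)$ of a global minimizer of $f$, and*
$$\omega=\tfrac{30}{169}K\rho^2+\tfrac5{13}(K^3-K)\beta^2\eta^2+\mathcal O\big((\rho+\eta)^3\big).$$

The sharp threshold thus applies to DFedSAM-MGS with any small fixed $\rho>0$ and any $\eta\le\rho$. It also applies, as a threshold in $Q$, to DFedAvg with $K\ge2$ and a small fixed $\eta$.

**Corollary 5.2** (SAM can destroy consistency). *Take $Q=1$ and $\eta=S_*^{-299/300}$ on the ring or the grid. Start each algorithm at its centralized solution, and let $n^2\le T\le m^\gamma$. As $m\to\infty$, in probability:*

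- *DFedAvg has $\mathcal I^T\to0$ and $f(\bar x^T)-\min f\to0$.*
- *DFedSAM with any sufficiently small fixed $\rho>0$ has $\bar x^T\to0$ and $f(\bar x^T)-\min f\to97/4$.*

The origin is a stationary point of $f$, so a bound on $\|\nabla f(\bar x)\|$ cannot rule out this failure. The example embeds in every rank $r\ge2$ by taking $\Sigma_v\oplus16I_{r-2}$ and $U\oplus4I_{r-2}$.

## 6. Conclusions and Future Work

For models with a rotational symmetry, consistency on rings and grids is governed by the torque of the local optimizer. SAM creates torque, gossip overcomes it at a sharp polynomial cost, and anchoring removes that cost.

The results have limits. They concern one circle symmetry, two topologies, and runs started at the centralized solution. For normalized SAM, smoothness requires nonzero local gradients near $u$, which excludes interpolation. Our SAM radius is fixed, as in the experiments of Shi et al., whereas their rates let it shrink with $T$. We do not claim that torque explains their CIFAR results. Noncommutative symmetry groups and the long-time dynamics far below the threshold remain open.

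---

# Appendix

## A. Preliminary Lemmas

### A.1 Notation and heat kernel bounds

We write $X\prec V$, or $X=\mathcal O_\prec(V)$, if $|X|\le L^CV$ with $C$ independent of the round. Fields on the torus are extended periodically to $\mathbb Z^D$, and $\nabla$ denotes a nearest-neighbor difference. For a field $f$, put
$$\|f\|=\max_i|f_i|,\qquad \operatorname{osc}f=\max_{i,j}|f_i-f_j|,\qquad [f]=\sqrt S\,\|\nabla f\|.$$
We use three small parameters:
$$\varepsilon=S^{-D/4},\qquad \nu=MH^{-1/2}=\varepsilon H^{1/2-D/4},\qquad \mu=MH^{-1/32}.$$
Since $H\ge1$, we have $\varepsilon\le\nu\le\mu$. Also $\sqrt\eta\,Q^{-D/4}\le\varepsilon$. Since $H\ge(M/\varepsilon)^{4/3}$, the condition $M\le S^{1/200}$ gives
$$\mu\le M^{23/24}\varepsilon^{1/24}\le S^{-1/200},\qquad \nu\le M^{1/3}\varepsilon^{2/3}\le S^{-1/7}. \tag{5}$$

Let $p_a$ be the $a$-step kernel of the lazy walk on $\mathbb Z^D$. For $a\ge1$, the standard Gaussian estimates are
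$$|\nabla^rp_a(j)|\le Ca^{-(D+r)/2}e^{-c|j|^2/a},\qquad r=0,1,2. \tag{6}$$
See Hebisch and Saloff-Coste (1993) for $r\le1$. The case $r=2$ follows by convolving two half-time kernels. Together with the Fourier expansion on the torus, (6) gives
$$|W^a_{ij}-\tfrac1m|\le Ca^{-D/2}e^{-ca/n^2},\qquad \operatorname{osc}(P^kf)+\sqrt{\eta k}\,[P^kf]\le Ce^{-ckQ/n^2}\operatorname{osc}f. \tag{7}$$

### A.2 Coordinates

Define
$$\mathcal E(w)=e^{\Lambda w}\big(u+w-(\Lambda w)u\big).$$
Then $\Lambda\mathcal E(w)=e^{\Lambda w}$, $\mathcal E'(0)=I$, and $\mathcal E(w+au)=e^a\mathcal E(w)$ for $a\in\mathbb C$. Its local inverses are $x\mapsto(\log\Lambda x)u+x/\Lambda x-u$.

Decompose $w=s+\mathbf i\theta u$ into the *phase* $\theta=\ell(w)$ and the *shape* $s=\Pi w\in N$. The projection $\Pi$ commutes with $B$. On a strip $\{|s|\le c\}$, the derivatives of $\mathcal E$ of any fixed order are bounded, and so is $(\mathcal E')^{-1}$.

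By symmetry, $G_j^t=\mathcal E'(w)^{-1}F_j^t(\mathcal E(w))$ depends only on $s$. Since $F(u)=0$, Taylor's formula gives
$$G_j^t(s)=\xi_j^t+Bs+\tilde B_j^ts+A(s,s)+\tilde A_j^t(s,s)+\mathcal O(|s|^3), \tag{8}$$
where $A$ is deterministic and $\xi_j^t=F_j^t(u)$. A *noise field* $\zeta$ is any real coordinate of $\xi^t$, $\tilde B^t$ or $\tilde A^t$. Noise fields are bounded, centered and IID across clients.

By Hoeffding's inequality, outside an event of probability $C(mT)^3e^{-cL^2}$,
$$\Big|\sum_{j\in I}\zeta_j\Big|\le L|I|^{1/2} \tag{9}$$
for all noise fields up to time $T$ and all cubes $I$ of side at most $n$. We work on the event (9).

### A.3 Averaging noise against dependent fields

Call $\psi$ an *$R$-bump of size $V$* if, for some center $i$,
$$|\psi_j|+R|\nabla\psi_j|\le VR^{-D}e^{-c|j-i|^2/R^2}\qquad(j\in\mathbb Z^D).$$

**Lemma A.1.** *If $1\le R\le2n$, then $\sum_j\psi_j\zeta_j\prec VR^{-D/2}$ simultaneously for all such bumps. In particular, $\psi$ may depend on the noise.*

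*Proof.* We use the dyadic argument familiar from optimal matching. Choose $a$ with $2^a\le\min(R,n)<2^{a+1}$. Let $\psi^{(b)}$ be constant on each dyadic cube of side $2^b$, equal to the value of $\psi$ at its corner. Then
$$\psi=\psi^{(a)}+\sum_{b<a}\big(\psi^{(b)}-\psi^{(b+1)}\big).$$
The term at level $b\le a$ is constant on cubes of side $2^b$. The absolute values of these constants sum to at most $CV2^{b-bD}/R$. By (9), that level contributes at most
$$CLV2^{b(1-D/2)}/R\le CLVR^{-D/2},$$
because $D\le2$. There are $\mathcal O(L)$ levels. ∎

Write $\operatorname{Cov}(f,f')=P(ff')-Pf\cdot Pf'$ and $k_0=\lceil1/\eta\rceil$.

**Lemma A.2.** *For all fields $f,f'$ and all $k\ge1$, with $\kappa=\eta k$,*
$$\operatorname{osc}(P^k\zeta)+\sqrt\kappa\,[P^k\zeta]\prec\varepsilon\kappa^{-D/4}e^{-ckQ/n^2}, \tag{10}$$
$$\|P^k(\zeta f)\|+\sqrt\kappa\,[P^k(\zeta f)]\prec\varepsilon(1+\kappa^{-1/2})(\|f\|+[f]), \tag{11}$$
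$$\|\operatorname{Cov}(f,f')\|\le C\eta[f][f'],\qquad \|\operatorname{Cov}(\eta\zeta,f)\|\prec\eta\varepsilon[f],\qquad \|\eta P\zeta\|\prec\sqrt\eta\,\varepsilon. \tag{12}$$

*Proof.* Let $R=\sqrt{kQ}$, so that $R^{-D/2}=\varepsilon\kappa^{-D/4}$. By (6), the products of $f$ with translates of $p_{kQ}$ and $R\nabla p_{kQ}$ are $R$-bumps of size $C(\|f\|+\sqrt\kappa[f])$. Lemma A.1 gives (10) for $kQ\le4n^2$ and (11) for $\kappa\le4$. For larger $k$, apply these bounds at times $\lceil n^2/Q\rceil$ and $k_0$ respectively, and then use (7).

For (12), note that $|f_j-f_i|\le C\sqrt\eta\,[f]\,|j-i|/\sqrt Q$. This gives the first bound. It also shows that $p_Q(j-i)(f_j-(Pf)_i)$ is a $\sqrt Q$-bump of size $C\sqrt\eta[f]$. The other two bounds follow from Lemma A.1 and $\sqrt\eta\,Q^{-D/4}\le\varepsilon$. ∎

Call a field $g$ a *source of size $V$* if, for every $k\ge0$ and with $\kappa=\eta(k+1)$,
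$$\|P^kg\|+\sqrt\kappa\,[P^kg]\prec\eta V(1+\kappa^{-1/2}).$$
For sources $g_0,\dots,g_T$ of size $V$ and any $h\ge1$, summation gives
$$\sum_{\eta k\le h}\|P^kg_k\|\prec Vh,\qquad \sum_{\eta k\le h}[P^kg_k]\prec V\sqrt h,\qquad \sum_ke^{-\eta k/C_0}\big(\|P^kg_k\|+[P^kg_k]\big)\prec V. \tag{13}$$

## B. Proof of Theorem 4.4

Define the linear approximations of the shape and the phase:
$$\sigma^t=\eta\sum_{k=1}^tP^k(I+\eta B)^{k-1}\Pi\xi^{t-k},\qquad \vartheta^t=\eta\sum_{k=1}^tP^k\tau^{t-k}.$$
By (11) and (13), $\|\sigma^t\|+[\sigma^t]\prec\varepsilon$. By (10), $[\vartheta^t]\prec\nu$, and the same bound holds for every partial sum.

We construct periodic fields $w^t$ with $w^0=0$ and $x^t=\mathcal E(w^t)$, and prove by induction that
$$\|s^t-\sigma^t\|+[s^t-\sigma^t]+[\theta^t-\vartheta^t]\le\nu. \tag{14}$$
Assume (14) up to time $t$. Then $\|s\|+[w]\prec\nu$ at these times. We omit the superscript $t$ where possible.

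### Step 1. Linearization

Fix a client $i$. Set $\delta_j=w_j-w_i$, $\Gamma_i=\mathcal E'(w_i)^{-1}\mathcal E''(w_i)$ and
$$X_j=\mathcal E'(w_i)^{-1}\big(x_j+\eta F_j(x_j)-x_i\big).$$
Taylor's formula on the convex strip gives, for every $j$,
$$X_j=\delta_j+\eta G_j(s_j)+\eta\Gamma_i(\delta_j,\xi_j)+\mathcal O\big(|\delta_j|^2+\eta|\delta_j||s_j|\big). \tag{15}$$

Let $l$ be a neighbor of $i$. Let $\pi_j$ be either $p_Q(j-i)$ or $\sqrt Q\,(p_Q(j-l)-p_Q(j-i))$. Then $\pi\delta$ is a $\sqrt Q$-bump of size $\mathcal O_\prec(\sqrt\eta\,\nu)$. By (6) and Lemma A.1,
$$\sum_j\pi_jX_j\prec\sqrt\eta\,\nu,\qquad \sum_j\pi_j\big(X_j-\delta_j-\eta G_j(s_j)\big)\prec\eta\nu^2. \tag{16}$$

Let $\Upsilon_i(y)=\mathcal E^{-1}(x_i+\mathcal E'(w_i)y)-w_i$, using the branch near $w_i$. Then $\Upsilon_i(0)=0$ and $\Upsilon_i'(y)=I+\mathcal O(|y|)$. Define
$$w_i^{t+1}=w_i+\Upsilon_i\Big(\sum_jp_Q(j-i)X_j\Big).$$
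By (1), $\mathcal E(w_i^{t+1})=x_i^{t+1}$. The same formula with kernel $p_Q(j-l)$ gives $w_l^{t+1}$, because $x_l^{t+1}$ has only one preimage near $w_i$. By (16), the remainder $\mathcal R=w^{t+1}-P(w+\eta G(s))$ therefore satisfies
$$\|\mathcal R\|+\sqrt\eta\,[\mathcal R]\prec\eta\nu^2.$$
Combining this with (7), (8) and (11), we obtain
$$w^{t+1}=P\big((I+\eta B)w^t+\eta\xi^t\big)+g^t, \tag{17}$$
where $g^t=\eta P(G(s)-\xi-Bs)+\mathcal R$ is a source of size $\nu^2$.

### Step 2. The shape

Project (17) with $\Pi$ and iterate. Assumption 4.2 and (13) give
$$\|s-\sigma\|+[s-\sigma]\prec\nu^2 \tag{18}$$
at all times up to $t+1$. With $q^t=\ell(g^t)$, the phase satisfies
$$\theta^{t+1}=P(\theta^t+\eta\tau^t)+q^t. \tag{19}$$
The source bound alone gives a phase error of order $\nu^2H=M^2$, which need not be small. The next two steps find the required cancellation.

### Step 3. The phase to second order

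Put $h=\Lambda s$, $b=\Lambda Bs$ and $r=\operatorname{Re}\Lambda\xi$. All three fields are real. Write $\varphi_j=\Lambda\delta_j$ and $\alpha_j=\Lambda G_j(s_j)$, and let $\langle\cdot\rangle$ denote averaging against $p_Q(j-i)$. Applying $\Lambda$ to (1) gives the exact identity
$$\Lambda(w_i^{t+1}-w_i)=\log(1+y),\qquad y=\langle e^{\varphi}(1+\eta\alpha)\rangle-1.$$

By (8), $\alpha=\alpha^0+\Lambda\tilde Bs+\mathcal O(|s|^2)$, where $\alpha^0=r+b+\mathbf i\tau^t$. Lemma A.1 gives
$$\eta\langle\Lambda\tilde Bs\rangle\prec\sqrt\eta\,\nu^2,\qquad \eta\langle\varphi\,\Lambda\tilde Bs\rangle\prec\eta\nu^3,\qquad \eta\langle\varphi^2\Lambda\xi\rangle\prec\eta\nu^3.$$
Also $\langle|\varphi|^3\rangle\prec\eta\nu^3$, and $\operatorname{Re}\varphi$ is bounded. Hence
$$y=\langle\varphi+\eta\alpha\rangle+\tfrac12\langle\varphi^2\rangle+\eta\langle\varphi\alpha^0\rangle+\mathcal O_\prec(\eta\nu^3).$$
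In particular, $y=\langle\varphi+\eta\alpha^0\rangle+\mathcal O_\prec(\sqrt\eta\,\nu^2)$ and $y\prec\sqrt\eta\,\nu$.

Now use $\log(1+y)=y-y^2/2+\mathcal O(|y|^3)$ and take imaginary parts. Since $\ell B=0$,
$$\begin{aligned}q={}&\eta P\ell\big(\tilde Bs+A(s,s)+\tilde A(s,s)\big)+\operatorname{Cov}(h+\eta b+\eta r,\theta)\\&+\eta\operatorname{Cov}(h,\tau^t)-\eta^2P(r+b)\cdot P\tau^t+\mathcal O_\prec(\eta\nu^3).\end{aligned} \tag{20}$$
No term in (20) is quadratic in $\theta$.

### Step 4. Cancellation at an intermediate scale

Let $k_1=\lceil H^{1/4}/\eta\rceil$ and $k_2=\lceil H^{1/2}/\eta\rceil$. Both $k_1Q$ and $k_2Q$ are at most $2n^2$. We claim that
$$\operatorname{osc}(P^{k_0+k_2}q^t)\prec\eta\nu^2H^{-1/16}. \tag{21}$$

Treat all fields at negative times as zero. By (19), $\theta^t=\theta^\sharp+\theta^{\rm loc}+\theta^\flat$, where
$$\theta^\sharp=P^{k_1}\theta^{t-k_1},\qquad \theta^{\rm loc}=\eta\sum_{k=1}^{k_1}P^k\tau^{t-k},\qquad \theta^\flat=\sum_{k<k_1}P^kq^{t-1-k}.$$
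By (13), $[\theta^\flat]\prec\nu^2H^{1/8}$.

Define $\hat h,\hat b$ like $h,b$ with $\sigma$ in place of $s$, and put $f=\hat h+\eta\hat b$. By (11), (12), (18) and (20),
$$P^{k_0}q=P^{k_0}\operatorname{Cov}(f+\eta r,\theta^\sharp)+Y+\mathcal O_\prec(\eta\nu^3H^{1/8}), \tag{22}$$
where
$$Y=P^{k_0}\Big\{\eta P\ell\big(\tilde B\sigma+A(\sigma,\sigma)\big)+\operatorname{Cov}(f+\eta r,\theta^{\rm loc})+\eta\operatorname{Cov}(\hat h,\tau^t)-\eta^2P(r+\hat b)\cdot P\tau^t\Big\}.$$
The remainder in (22) is small enough for (21), because $\nu H^{3/16}\le\mu\le1$. We treat the other two terms in turn.

*The smooth term.* For $y\in\mathbb Z^D$, let $\chi_l^y=\theta^\sharp_{l+y}-(P\theta^\sharp)_l$. This field is $P^{k_1}$ applied to a field of size $\mathcal O_\prec(V_y)$, where $V_y=\sqrt\eta\,\nu(1+|y|/\sqrt Q)$. Put $R_1=\sqrt{k_1Q}$. By (6) and (7),
$$\psi_l^y=p_{k_1Q}(l-i)\chi_l^y$$
is an $R_1$-bump of size $\mathcal O_\prec(V_y)$. Moreover,
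$$\big(P^{k_1}\operatorname{Cov}(f+\eta r,\theta^\sharp)\big)_i=\sum_yp_Q(y)\sum_l\psi_l^y\,(f+\eta r)_{l+y}.$$
By Lemma A.1, the contribution of $\eta r$ is $\prec\eta\nu\varepsilon H^{-D/16}$.

Since $\sum_yp_Q(y)\psi_l^y=0$, we may replace $f_{l+y}$ by $f_{l+y}-f_l$. Summation by parts then bounds the contribution of $f$ by
$$L^C\|f\|\sum_yp_Q(y)\,|y|\,V_y/R_1\prec\eta\nu\varepsilon H^{-1/8}.$$
Since $k_1\le k_2$ and $P$ contracts the sup norm, both contributions satisfy the bound in (21).

*The local term.* The field $Y$ is a translation-covariant quadratic polynomial in the noise, defined without reference to the nonlinear trajectory. On the event (9), the bounds (11) and (12) give $\|Y\|\prec\eta\nu^2$.

Let $R=L^2H^{1/8}\sqrt S$. Form $Y'_l$ from $Y_l$ by setting to zero the noise of all clients farther than $R$ from $l$. By (6) and the exponential decay in $\sigma$, the deleted coefficients have total mass at most $CH^{1/4}e^{-cL^2}$. This is negligible, since $\eta$, $\nu$ and $1/H$ are all at least $m^{-2}$.

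Clip $Y'_l$ at the level $V=L^C\eta\nu^2$, which changes nothing on the event (9). The clipped variables have a common mean. Color the clients with at most $CR^D$ colors so that clients of the same color are more than $2R$ apart. Variables of one color are then independent.

Apply Hoeffding's inequality within each color and Cauchy–Schwarz across colors. Outside an event of probability $C(mT)^3e^{-cL^2}$, for all rounds,
$$\operatorname{osc}(P^{k_2}Y')\le CLVR^{D/2}\Big(\sum_l(P^{k_2}_{0l})^2\Big)^{1/2}\le CLV\Big(\frac{R^2}{k_2Q}\Big)^{D/4}\prec\eta\nu^2H^{-D/16}.$$
This event depends only on the noise, so it can be excluded before the induction begins. This proves (21).

### Step 5. Closing the induction

By (19), $\theta^{t+1}-\vartheta^{t+1}=\sum_{k=0}^tP^kq^{t-k}$. For $k\le2(k_0+k_2)$, use (13) with $h=8\sqrt H$. For larger $k$, use (21) and (7). This gives
$$\operatorname{osc}(\theta^{t+1}-\vartheta^{t+1})\prec\nu^2\big(H^{1/2}+H^{15/16}\big)\prec\mu^2,$$
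$$[\theta^{t+1}-\vartheta^{t+1}]\prec\nu^2\big(H^{1/4}+H^{7/16}\big)\prec\nu\mu.$$
With (18), the left side of (14) at time $t+1$ is at most $L^{C'}\nu\mu$. By (5), this is at most $\nu$ once the exponent in $S\ge L^C$ is large enough. The induction is complete.

### Step 6. Conclusion

Given the datasets, the variables $\tau_l^t-\tau_l$ are independent, bounded and centered. By (7), their coefficients in $(\vartheta^t-\Theta^t)_i-(\vartheta^t-\Theta^t)_j$ have squared sum at most
$$4\eta^2\sum_{k\le T}\big(P^{2k}_{00}-\tfrac1m\big)\prec\eta\nu^2.$$
Hoeffding's inequality gives $\operatorname{osc}(\vartheta^t-\Theta^t)\prec\nu$ for all $t\le T$. Since $|\mathcal E(w)-e^{\mathbf i\theta}u|\le C|s|$, the left side of (3) is $\prec\varepsilon+\nu+\mu^2\prec S^{-1/100}$. The excluded events have total probability at most $(mT)^{-10}$. This proves (3).

Next, write $\Theta_j^T-\Theta_0^T=\sum_la_l\tau_l$. Parseval's identity gives $\sum_la_l^2=2\Phi(j)$. By (7),
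$$\max_l|a_l|\le C\eta\sum_{k\le T}(kQ)^{-D/2}e^{-ckQ/n^2}\prec\nu^2,\qquad \sqrt{\Phi(j)}\le C\eta\sum_{k\le T}(kQ)^{-D/4}e^{-ckQ/n^2}\le CM.$$
Expanding the characteristic function of each $\tau_l$ yields
$$\mathbb Ee^{\mathbf i(\Theta_j^T-\Theta_0^T)}=e^{-\omega^2\Phi(j)}+\mathcal O_\prec(\nu^2M^2).$$
Together with (3), translation invariance and boundedness of the iterates, this proves (4).

For the lower bound on $\Phi$, put $J=\lceil n/\sqrt{HS}\rceil<n/2$. If $|k|_\infty\le J$, then $1-\lambda_k\le C/(HS)$. Hence $\lambda_k^{aQ}\ge c$ for $a\le H/\eta$, and so $\eta\sum_{a\le T}\lambda_k^{aQ}\ge cH$. The formula for the Dirichlet kernel gives
$$\sum_{|k|_\infty\le J}\big(1-\cos(2\pi k\cdot j/n)\big)\ge cJ^D\min\{1,J^2|j|^2/n^2\}\ge cJ^D|j|^2/n^2.$$
Since $H^2J^D/m\ge M^2$, we get $\Phi(j)\ge cM^2|j|^2/n^2$. ∎

## C. Proofs of the Remaining Results in Section 4

### C.1 Proof of Corollary 4.5

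**(a)** Take $T=\lfloor m^\gamma\rfloor$, so that $M=S_*/S$. All $\lambda_k$ are nonnegative, so $m^{-1}\sum_i(\Theta_i^t-\bar\Theta^t)^2$ is nondecreasing in $t$. Its expectation at time $T$ is $\omega^2m^{-1}\sum_j\Phi(j)\le C\omega^2M^2$. The claim follows from (3). The same argument works whenever
$$S_*/S\le S^{1/200}\qquad\text{and}\qquad \omega S_*/S\to0. \tag{23}$$

**(b)** If $S_*/S\le S^{1/200}$, take any $T\in[n^2,m^\gamma]$. This case includes $S\ge S_*^{299/300}$. Otherwise, take the largest $T$ with $M\le S^{1/200}$. Then $T\le n^2$ and $H=\eta T\le S^{1.01}$, so $TQ\le S^3$. In both cases $M\to\infty$.

Suppose first that $n\le S^4$. Then $L=\mathcal O(\log S)$ and Theorem 4.4 applies. We have
$$\frac1m\sum_je^{-\omega^2\Phi(j)}\le\Big(\frac1n+\frac C{\omega M}\Big)^D\to0.$$
The three limits follow from (3) and (4).

Suppose now that $n>S^4$, which occurs only in the second case. The model $x_i^T$ depends only on clients within distance $S^3$ of $i$. Its law is therefore the same as on the torus of side $\lfloor S^4\rfloor$, where $H$ and $M$ are unchanged. On that torus, $\mathbb Ex_i^T=\mathbb E\bar x^T\to0$ and $\mathbb E\operatorname{dist}(x_i^T,\mathcal U)^2\to0$. On the original torus, models more than $2S^3$ apart are independent. Hence
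$$\mathbb E\|\bar x^T\|^2\le\|\mathbb Ex_0^T\|^2+C(S^3/n)^D\to0.$$

**(c)** Here $M\asymp1$, so $\Phi(j)$ is bounded below for a fixed fraction of the clients. Apply (3) and (4) to $\mathcal I^T=m^{-1}\sum_i\|x_i^T\|^2-\|\bar x^T\|^2$.

The final equivalence follows by passing to subsequences, since $\mathcal I^t$ is bounded and $\|u\|\ge1/C_0$. ∎

### C.2 Proof of Theorem 4.6

In this regime,
$$H=m^2/S,\qquad \nu^2=m/S,\qquad \varepsilon\sqrt H\le m^{-3\delta/4},\qquad \nu^2\le\varepsilon\le m^{-1/8}\nu.$$

*The induction.* Steps 1–3 require only that $\nu$ be smaller than a sufficiently high power of $1/L$, so they remain valid. By (18), $\|s\|+[s]\prec\varepsilon$. Then (11), (12) and (20) show that $Pq^t$ is a source of size $\varepsilon\nu$. Also $[q^t]\prec\nu^2$ by Step 1. Hence (13) gives
$$[\theta-\vartheta]\prec\nu^2+\varepsilon\nu\sqrt H\prec\nu m^{-3\delta/4}.$$
This closes (14) without Step 4 or any condition on $M$.

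*The limiting phase.* Fourier expansion gives $\sum_l|\nabla W^a_{0l}|^2\le Ca^{-3/2}$. The conditional Hoeffding argument of Step 6 then yields $[\vartheta-\Theta]\prec\varepsilon$. For $t\ge T/2$, the field $\Theta^t$ is exponentially close, up to a constant, to
$$\Theta^\infty=\eta\sum_{k\ge1}P^k(\tau-\bar\tau).$$
By (12), uniformly over these rounds,
$$\operatorname{Cov}(\theta,\theta)=\operatorname{Cov}(\Theta^\infty,\Theta^\infty)+o(\eta\nu^2).$$

*The average shape.* Carry (15) one order further. The new terms are $\frac12\Gamma_i(\delta_j,\delta_j)$ and $\eta$ times a trilinear form in $(\delta_j,\delta_j,\xi_j)$. The remainder is $\mathcal O(|\delta_j|^3+\eta|\delta_j||s_j|)$. Lemma A.1 bounds the terms containing both $\delta_j$ and $\xi_j$, so
$$\langle X\rangle=\langle\delta+\eta G\rangle+\tfrac12\langle\Gamma_i(\delta,\delta)\rangle+\mathcal O_\prec(\eta\varepsilon\nu).$$
In particular, $\langle X\rangle=\mathbf i\langle\theta_j-\theta_i\rangle u+\mathcal O_\prec(\sqrt\eta\,\varepsilon)$. We also have $\Upsilon_i(y)=y-\frac12\Gamma_i(y,y)+\mathcal O(|y|^3)$ and $\Gamma_i(\mathbf iu,\mathbf iu)=-u$. Since $[s]\prec\varepsilon$, it follows that
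$$\mathcal R=-\tfrac12\operatorname{Cov}(\theta,\theta)\,u+\mathcal O_\prec(\eta\varepsilon\nu).$$

Average (17) over clients and apply $\Pi$. By (9), $\bar\xi\prec m^{-1/2}\le m^{-\delta}\nu^2$. By (11), the average of $\tilde Bs$ is $\prec\varepsilon^2$. So for $t\ge T/2$,
$$\bar s^{t+1}=(I+\eta B)\bar s^t-\eta\nu^2Zu+o(\eta\nu^2),$$
where, with $\hat\tau_k=m^{-1/2}\sum_j\tau_je^{2\pi\mathbf ikj/m}$,
$$Z=\frac{\overline{\operatorname{Cov}(\Theta^\infty,\Theta^\infty)}}{2\eta\nu^2}=\frac Q{2m^2}\sum_{k\ne0}\frac{\lambda_k^{2Q}(1+\lambda_k^Q)}{1-\lambda_k^Q}\,|\hat\tau_k|^2.$$
Assumption 4.2 now gives $\bar s^T=\nu^2Z(B|_N)^{-1}u+o(\nu^2)$. By invariance, $\Psi(x_i)=\Psi(u)+\Psi'(u)s_i+\mathcal O_\prec(\varepsilon^2)$. Averaging proves the expansion.

Finally, the coefficient of $|\hat\tau_k|^2$ in $Z$ is at most $C/|k|^2$, so $\mathbb EZ\le C$. The coefficient for $k=1$ is at least $c$. By the central limit theorem, $\hat\tau_1/\omega$ converges in law to a standard complex Gaussian. Hence $Z$ is bounded away from zero in probability. ∎

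### C.3 Proof of Theorem 4.7

Let $\Lambda_z=\langle z,\cdot\rangle/\langle z,u\rangle$, and let $\Pi_z$ project onto $N_z=\ker\operatorname{Im}\Lambda_z$ along $\mathbf iu$. The maps (2) are equivariant and uniformly $C^3$ near $u$. Their mean vanishes at $u$ and has Jacobian $\Pi_zB$. Since $B\Pi_z=B$, for $s\in N_z$ we have
$$(I+\eta\Pi_zB)^ks=\Pi_z(I+\eta B)^k\Pi s.$$
So Assumption 4.2 holds for the anchored maps with $\Lambda_z$ and a larger constant.

Run Steps 1 and 2 with $\Lambda_z$ and with $\nu$ replaced by $\varepsilon$. These steps do not use the invariant ball in Assumption 4.1. By (2), the torques vanish and $\Lambda_zx_i^t$ stays real. Step 1 shows that each phase changes by less than $\pi$ per round, so $\theta^t=\vartheta^t=0$. Thus (18) alone closes the induction, and $\|s^t\|\prec\varepsilon$. This is the first bound.

Averaging (17) gives $\bar s^{t+1}=(I+\eta\Pi_zB)\bar s^t+\mathcal O_\prec(\eta(m^{-1/2}+\varepsilon^2))$. Hence $\bar s^t\prec m^{-1/2}+\varepsilon^2$. Since $x_i=u+s_i+\mathcal O(|s_i|^2)$, the second bound follows. ∎

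## D. Proofs of the Results for DFedSAM

In this section, $\mathcal O_p$ abbreviates $\mathcal O((\rho+\eta)^p)$.

### D.1 Proof of Proposition 3.1

Let $\hat g_k=\nabla f_i(y_k)/\|\nabla f_i(y_k)\|$, $\tilde y_k=y_k+\rho\hat g_k$ and $\tilde g_k=\nabla f_i(\tilde y_k)$. Then $F_i(x)=-\sum_k\tilde g_k$. Invariance gives $\Omega(\tilde y_k,\tilde g_k)=0$, so
$$\Omega(x,F_i(x))=\sum_k\Omega(\tilde y_k-x,\tilde g_k)=\rho\sum_k\Omega(\hat g_k,\tilde g_k)-\eta\sum_{j<k}\Omega(\tilde g_j,\tilde g_k-\tilde g_j).$$
By Taylor's formula,
$$\tilde g_k=\nabla f_i(y_k)+\rho\nabla^2f_i(x)g/\|g\|+\mathcal O_2,\qquad \tilde g_k-\tilde g_j=-\eta(k-j)\nabla^2f_i(x)g+\mathcal O_2.$$
The result follows from $\Omega(\hat g_k,\nabla f_i(y_k))=0$ and $\sum_{0\le j<k<K}(k-j)=(K^3-K)/6$. ∎

### D.2 Proof of Proposition 5.1

*Smoothness and boundedness.* We have $\nabla f_v(U)=(UU^\top-\Sigma_v)U$. In complex notation, $u_0=(3,2\mathbf i,0)$ minimizes $f$, and
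$$g=\nabla f_v(u_0)=-\beta\,(0,0,3v_1+2\mathbf iv_2)\ne0.$$
So $F_v$ is jointly smooth in $(U,\rho,\eta)$ near $(u_0,0,0)$. It is clearly equivariant.

For a large fixed $R$, the perturbed gradient has real inner product at least $1$ with $U$ on the shell $R-1\le\|U\|\le R$. It is also bounded on the ball of radius $R$. For small $\eta$, each local step therefore preserves this ball.

*Stability.* The Hessian of $f$ at $u_0$ has the following eigenvalues:

- $18$ and $8$ on the diagonal entries $(U_{11},U_{22})$;
- $13$ and $0$ on $(U_{12},U_{21})$, with kernel $\mathbb R\mathbf iu_0$;
- $8$ and $3$ on the third row $(U_{31},U_{32})$.

The sign changes $U\mapsto\operatorname{diag}(e_1,e_2,e_3)\,U\operatorname{diag}(e_1,e_2)$ permute the four losses, so they commute with $F$. Their common fixed space is the space of diagonal matrices. At $\rho=\eta=0$ we have $F=-K\nabla f$. The implicit function theorem on that space gives a diagonal zero $u=u_0+\mathcal O_1$ of $F$.

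We have $B(\mathbf iu)=0$, and the other five eigenvalues of $B$ stay near their negative unperturbed values. Let $N$ be the range of $B$. By continuity, $\operatorname{Re}\langle s,Bs\rangle\le-2K\|s\|^2$ on $N$. Thus $\|(I+\eta B)|_N\|\le1-\eta$ for small $\eta$.

By symmetry, $B$ preserves the diagonal matrices and the third row, and it is invertible on both. So both lie in $N$. Let $\ell$ vanish on $N$ with $\ell(\mathbf iu)=1$. Then $\Lambda x=\ell(\mathbf ix)+\mathbf i\ell(x)$ satisfies Assumption 4.2.

*Torque.* To first order, $F_v$ is a gradient field. Indeed, in $C^1$,
$$F_v=-\nabla\Big(Kf_v+K\rho\|\nabla f_v\|-\tfrac\eta2\tbinom K2\|\nabla f_v\|^2\Big)+\mathcal O_2.$$
So $B-B^\top=\mathcal O_2$. Put $\ell_0=\Omega(u,\cdot)/\|u\|^2$. Then $\ell_0B=\mathcal O_2$ and $\ell_0(\mathbf iu)=1$, which gives $\ell-\ell_0=\mathcal O_2$.

Both functionals vanish on the third row, and $F_v(u)$ lies within $\mathcal O_1$ of that subspace. Therefore the torque is $\ell_0(F_v(u))+\mathcal O_3$.

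The third coordinate of $\nabla^2f_v(u_0)g$ is $-\beta(24v_1+6\mathbf iv_2)$. Hence
$$\Omega(g,\nabla^2f_v(u_0)g)=-30\beta^2v_1v_2,\qquad \|g\|^2=13\beta^2,\qquad \|u_0\|^2=13.$$
Proposition 3.1 now gives
$$\tau=-v_1v_2\Big(\tfrac{30}{169}K\rho^2+\tfrac5{13}(K^3-K)\beta^2\eta^2\Big)+\mathcal O_3,$$
which proves the formula for $\omega$. ∎

### D.3 Proof of Corollary 5.2

Here $S=1/\eta=S_*^{299/300}$ and $S_*/S=S^{1/299}$.

For DFedAvg, Proposition 5.1 gives $\omega=\mathcal O(S^{-2})$ and $u\to u_0$. So (23) holds, and the first claim follows.

For DFedSAM with small fixed $\rho>0$, we have $\omega\ge K\rho^2/10$ for all large $m$. Corollary 4.5(b) gives $\bar x^T\to0$. Finally, $f(0)-\min f=(9^2+4^2)/4=97/4$. ∎
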